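\documentclass[10pt,a4paper,reqno]{article}
\usepackage{amsmath,amssymb,amsthm,bm,enumitem,fullpage}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\newcommand{\xs}{x^\star}
\newcommand{\zs}{z^\star}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\interior}{int}

\begin{document}

\title{Douglas--Rachford and Sudoku without Angles:\\
Short Proofs of Finite Termination and of the Rate $\sqrt5/5$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

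\begin{abstract}
Tovey and Liang showed that a convergent Douglas--Rachford iteration for a closed set and an affine subspace terminates finitely under a non-degeneracy condition, and that on Sudoku puzzles of any size its local linear rate is $\frac{\sqrt5}{5}$. We give elementary proofs of both results. Their derivation of the rate uses the spectral theory of Douglas--Rachford for two subspaces. Ours observes that four of the five blocks of the error are equal, and then expands two squares. It needs no non-degeneracy condition, and it shows that the error is eventually divided by exactly $\sqrt5$ at every step. We also recover the local rates of the damped method.
\end{abstract}

\noindent{\bf Key words.} Douglas--Rachford $\cdot$ Non-convex feasibility $\cdot$ Sudoku $\cdot$ Finite termination $\cdot$ Exact linear rate

\noindent{\bf AMS subject classifications.} 49J52 $\cdot$ 65K05 $\cdot$ 65K10 $\cdot$ 90C26

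\section{Introduction}

A feasibility problem asks for a point that lies in each of two sets $C$ and $S$. The Douglas--Rachford method (DR) \cite{DR,LM} looks for one using only the projections onto the two sets. Although its classical theory requires convexity, the method is very successful on combinatorial problems such as the Sudoku and $s$-queens puzzles \cite{ABT,ERT,Schaad}.

Tovey and Liang \cite{TL} explained how a convergent run ends. When $S$ is affine and the limit is non-degenerate, the iteration stops after finitely many steps. On Sudoku, four of the five projections become constant, and the iterates converge at the rate $\frac{\sqrt5}{5}$ whatever the size of the grid. The purpose of this paper is to prove these two statements more simply.
\begin{enumerate}
\item {\bf Finite termination.} Theorem~\ref{thm:finite} gives \cite[Theorem 4.2]{TL}. A one-line identity replaces the analysis of the powers of the linearized iteration. We also prove the step, only asserted in \cite{TL}, that the projection onto $C$ becomes constant. This step requires prox-regularity to have its standard meaning: under the weaker definition printed in \cite{TL} the theorem is false (Remark~\ref{rem:nd}).

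\item {\bf Local linear convergence.} Theorem~\ref{thm:sudoku} gives \cite[Proposition 4.8]{TL} without its prox-regularity and non-degeneracy hypotheses, and replaces its $O(\cdot)$ bound by an equality. The constant comes from the identity
\[
4\norm{a-b}^2+\norm{4a+b}^2=5\big(4\norm{a}^2+\norm{b}^2\big).
\]
The proof uses no matrices, eigenvalues or angles. Its only prerequisites are the elementary facts \eqref{eq:shadow} and \eqref{eq:limit}.
\end{enumerate}
For completeness we also derive the two rates found in \cite{TL} for the damped method. The two main proofs do not depend on that material, and no proof in the paper relies on an outside result.

\paragraph{Relation to Prior Work}
The only earlier proof of the Sudoku rate that we know is the one in \cite{TL}. It writes the linearized iteration with block projectors on $\R^{5s^3}$, applies the theorem that DR for two subspaces converges at the cosine of their Friedrichs angle \cite{BBNPW}, and finds that angle from the singular values of a product of projectors. For the damped method it also uses the canonical form of a pair of projectors and a test for semi-simple eigenvalues. A general framework of this kind for convex problems is given in \cite{LFP}, and a recent account of the subspace dynamics in \cite{CL}.

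Finite convergence was proved in \cite{BDNP} for an affine subspace and a polyhedron under Slater's condition, and problems with a finite set were treated in \cite{BD}. Several of our ingredients are known. Identity \eqref{eq:shadow} is a standard feature of DR with an affine set; compare \cite{BDNP}. Lemma~\ref{lem:ident} is a non-convex form of the classical principle that an interior normal identifies a vertex \cite{BuMo}. Other borrowed ideas are credited where they are used.

\paragraph{Paper Organization}
Section~\ref{sec:prelim} fixes notation, and Section~\ref{sec:alg} describes the problem and the two algorithms. Section~\ref{sec:local} contains the local results, first for general sets and then for the puzzles. Two examples in Section~\ref{sec:ex} address sharpness.

\section{Preliminaries}\label{sec:prelim}

We work in $\R^n$ with the Euclidean inner product $\ip{\cdot}{\cdot}$ and norm $\norm{\cdot}$.

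\paragraph{Projection and reflection}
For a non-empty closed set $C$, let $P_C(x)$ be the set of points of $C$ nearest to $x$, and let $R_C=2P_C-\Id$. For an affine subspace $S$, the map $P_S$ is single-valued and affine, and $R_S$ is an affine isometry with $R_S^2=\Id$. We write $Q$ for the orthogonal projector onto $(S-S)^\perp$, so that $P_S(x)-P_S(y)=(\Id-Q)(x-y)$.

\paragraph{Normal vectors}
The next two notions are not needed for the Sudoku rate.

\begin{definition}[Normal cones]
Let $x\in C$. The \emph{proximal normal cone} is $N^p_C(x)=\mathrm{cone}(P_C^{-1}(x)-x)$. The \emph{regular normal cone} $\widehat N_C(x)$ consists of the vectors $v$ with
\[
\ip{v}{y-x}\le o(\norm{y-x})\qquad\text{as } y\to x,\ y\in C.
\]
The \emph{limiting normal cone} $N_C(x)$ consists of all limits of vectors $v_j\in N^p_C(x_j)$ with $x_j\in C$ and $x_j\to x$.
\end{definition}

If $x\in P_C(x+v)$, then $2\ip{v}{y-x}\le\norm{y-x}^2$ for all $y\in C$. Hence $N^p_C(x)\subset\widehat N_C(x)$. At an isolated point of $C$, all three cones are $\R^n$.

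\begin{definition}[Prox-regularity \cite{PRT}]\label{def:prox}
The set $C$ is \emph{prox-regular at $x$ for $v\in N_C(x)$} if there is $r>0$ such that $\ip{v'}{y-x'}\le r\norm{y-x'}^2$ for all $x',y\in C$ near $x$ and all $v'\in N_C(x')$ near $v$.
\end{definition}

\section{Problem and algorithm}\label{sec:alg}

We seek a point of $C\cap S$ under the standing assumptions of \cite{TL}:
\begin{enumerate}[leftmargin=4em,label={\bf (A.\arabic*)}]
\item $C\subset\R^n$ is closed;
\item $S\subset\R^n$ is an affine subspace;
\item $C\cap S\neq\emptyset$.
\end{enumerate}

\subsection{Douglas--Rachford splitting method}

Starting from $z_0\in\R^n$, the standard method computes
\begin{equation}\label{eq:dr}
x_{k+1}=P_S(z_k),\qquad u_{k+1}\in P_C(2x_{k+1}-z_k),\qquad z_{k+1}=z_k+u_{k+1}-x_{k+1}.
\end{equation}
Ties in $P_C$ may be broken arbitrarily. Since $z_k-u_k=z_{k-1}-P_S(z_{k-1})$ is orthogonal to $S-S$, the points $z_k$ and $u_k$ have the same projection onto $S$. That is,
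\begin{equation}\label{eq:shadow}
x_{k+1}=P_S(u_k)\qquad(k\ge1).
\end{equation}
As in \cite{TL}, convergence of the standard method is a hypothesis. We need it only for the run under study.
\begin{enumerate}[leftmargin=4em,label={\bf (A.\arabic*)},start=4]
\item The sequence $z_k$ converges to a point $\zs$.
\end{enumerate}
Put $\xs=P_S(\zs)$. Then $x_k\to\xs$, and $u_k-x_k=z_k-z_{k-1}\to0$. As $C$ is closed and $\dist(\cdot,C)$ is continuous, we obtain
\begin{equation}\label{eq:limit}
u_k,\,x_k\to\xs\qquad\text{and}\qquad \xs\in P_C(2\xs-\zs).
\end{equation}
So $\xs\in C\cap S$, and $\zs$ is a fixed point of the set-valued iteration.

\paragraph{The damped method}
Let $\gamma>0$ and $t=\frac{\gamma}{1+\gamma}$. The damped method (dDR) of Li and Pong \cite{LP} is
\begin{equation}\label{eq:ddr}
x_{k+1}=(1-t)z_k+tP_S(z_k),\qquad u_{k+1}\in P_C(2x_{k+1}-z_k),\qquad z_{k+1}=z_k+u_{k+1}-x_{k+1}.
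\end{equation}
It aims to minimize $\frac12\dist^2(\cdot,S)$ over $C$, and $x\in C$ is \emph{stationary} for this problem if $P_S(x)-x\in N_C(x)$.

The analysis in \cite{TL} quotes a global result of \cite{LP} for compact $C$ and $\gamma<\sqrt{3/2}-1$. The Sudoku constraint set is unbounded, so we prove the version we need. The use of a merit function is due to \cite{LP}, and the range $\gamma<1$ to \cite{TP}.

\begin{lemma}[Vanishing steps of dDR]\label{lem:steps}
If $0<\gamma<1$, every run of \eqref{eq:ddr} satisfies $z_{k+1}-z_k\to0$. If $C$ is bounded, then so is $z_k$.
\end{lemma}

\begin{proof}
Translate so that $0\in S$, and put $c=1-2t>0$ and $y_k=Qz_k$. The iteration reads
\begin{equation}\label{eq:ddr2}
u_{k+1}\in P_C\big(P_Sz_k+cy_k\big),\qquad z_{k+1}=u_{k+1}+ty_k .
\end{equation}
The second relation gives the claim on boundedness, since $t<1$. It also gives $P_Su_{k+1}=P_Sz_{k+1}$ and $Qu_{k+1}=y_{k+1}-ty_k$. Let $\Phi(u,y)=\norm{Qu-cy}^2+ct\norm{y}^2$ and $k\ge1$. Comparing the nearest point $u_{k+1}$ with $u_k\in C$ yields
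\[
\Phi(u_k,y_k)-\Phi(u_{k+1},y_k)\ge\norm{P_S(z_{k+1}-z_k)}^2,
\]
while expanding the squares yields
\begin{align*}
\Phi(u_{k+1},y_k)-\Phi(u_{k+1},y_{k+1})
&=c\,\ip{2Qu_{k+1}-(1-t)(y_k+y_{k+1})}{y_{k+1}-y_k}\\
&=c(1+t)\norm{Q(z_{k+1}-z_k)}^2 .
\end{align*}
Add the two and sum over $k$. Since $\Phi\ge0$, we get $\sum_k\norm{z_{k+1}-z_k}^2<\infty$.
\end{proof}

\subsection{Problems with more than two sets}

For closed sets $C_1,\dots,C_m\subset\R^n$, one applies the methods in $(\R^n)^m$ to the product $C_1\times\dots\times C_m$ and the diagonal $\{(x,\dots,x):x\in\R^n\}$ \cite{Pierra}. Bold letters denote points of this space, with $\norm{\bm z}^2=\sum_i\norm{z_i}^2$. Projecting onto the diagonal averages the blocks, so \eqref{eq:dr} becomes
\begin{equation}\label{eq:drm}
x_{k+1}=\frac1m\sum_{i=1}^m z_{i,k},\qquad u_{i,k+1}\in P_{C_i}(2x_{k+1}-z_{i,k}),\qquad z_{i,k+1}=z_{i,k}+u_{i,k+1}-x_{k+1}.
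\end{equation}
Here \eqref{eq:shadow} says that $x_{k+1}=\frac1m\sum_i u_{i,k}$ for $k\ge1$. With $\xs=\frac1m\sum_i\zs_i$, relation \eqref{eq:limit} says that $u_{i,k},x_k\to\xs$ and $\xs\in P_{C_i}(2\xs-\zs_i)$ for each $i$.

\section{Local convergence of Douglas--Rachford splitting}\label{sec:local}

\paragraph{Non-degeneracy condition}
For a general closed set $C$ we assume
\begin{equation}\label{eq:nd}
\xs-\zs\in\interior\widehat N_C(\xs).
\end{equation}

\begin{remark}\label{rem:nd}
The hypothesis in \cite{TL} is that $C$ is prox-regular at $\xs$ for $v=\xs-\zs$ and that $v\in\interior N_C(\xs)$. This implies \eqref{eq:nd}: take $x'=x=\xs$ in Definition~\ref{def:prox} to see that every vector near $v$ is a regular normal.

As printed, \cite[Definition 2.3]{TL} asks only that $P_C(\xs+v)=\{\xs\}$. Combined with the limiting cone this is too weak, and Example~\ref{ex:counter} shows that finite termination can then fail. The property that the proof in \cite{TL} actually uses is that $P_C=\{\xs\}$ on a neighborhood of $\xs+v$. That property gives $v\in\interior N_C^p(\xs)$, so it also implies \eqref{eq:nd}.
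\end{remark}

\begin{lemma}[Identification]\label{lem:ident}
Let $x\in C$ and $v\in\interior\widehat N_C(x)$. There is $\varepsilon>0$ such that, whenever $u\in P_C(w)$ with $\norm{w-x-v}<\varepsilon$ and $\norm{u-x}<\varepsilon$, we have $u=x$.
\end{lemma}

\begin{proof}
Otherwise there are $w_j\to x+v$ and $u_j\in P_C(w_j)\setminus\{x\}$ with $u_j\to x$. We may assume that $(u_j-x)/\norm{u_j-x}$ tends to a unit vector $d$. From $\norm{w_j-u_j}\le\norm{w_j-x}$ we get $\ip{w_j-x}{u_j-x}\ge0$, so $\ip{v}{d}\ge0$. But $v+\delta d\in\widehat N_C(x)$ for some $\delta>0$, so $\ip{v}{d}+\delta\le0$, a contradiction.
\end{proof}

\subsection{A closed set and an affine subspace}

\subsubsection{The standard Douglas--Rachford splitting}

\begin{theorem}[Finite termination of DR]\label{thm:finite}
Under {\rm (A.1)--(A.4)}, the iterates $(u_k,x_k,z_k)$ of \eqref{eq:dr} tend to $(\xs,\xs,\zs)$, where $\zs$ is a fixed point and $\xs=P_S(\zs)$. If \eqref{eq:nd} holds, they reach this limit after finitely many steps.
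\end{theorem}

\begin{proof}
The first claim is \eqref{eq:limit}. Since $2x_{k+1}-z_k\to\xs+(\xs-\zs)$, Lemma~\ref{lem:ident} gives $u_k=\xs$ for all large $k$. Then $x_{k+1}=P_S(\xs)=\xs$ by \eqref{eq:shadow}, and so $z_{k+1}=z_k$.
\end{proof}

\paragraph{Different order of update}
Exchanging the two projections gives
\begin{equation}\label{eq:swap}
x_{k+1}\in P_C(z_k),\qquad u_{k+1}=P_S(2x_{k+1}-z_k),\qquad z_{k+1}=z_k+u_{k+1}-x_{k+1}.
\end{equation}
Bauschke and Moursi \cite{BaMo} observed that this is the mirror image of \eqref{eq:dr} in $S$, which yields \cite[Corollary 4.4]{TL}.

\begin{corollary}
Assume {\rm (A.1)--(A.4)} for \eqref{eq:swap}. Then $u_k,x_k\to\xs=P_S(\zs)\in P_C(\zs)$. If $\zs-\xs\in\interior\widehat N_C(\xs)$, all three sequences are eventually constant.
\end{corollary}

\begin{proof}
Put $z_k'=R_S(z_k)$. Applying $R_S$ to $z_{k+1}=\frac12\big(z_k+R_S(2x_{k+1}-z_k)\big)$ gives $z'_{k+1}=z'_k+x_{k+1}-P_S(z'_k)$, where $x_{k+1}\in P_C(R_Sz_k')$. Thus $z'_k$ is a run of \eqref{eq:dr} with $x_k$ in the role of $u_k$, and its limit is $2\xs-\zs$. Apply \eqref{eq:limit} and Theorem~\ref{thm:finite} to this run, and use $u_k=x_k+z_k-z_{k-1}$.
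\end{proof}

\subsubsection{The damped Douglas--Rachford splitting}

For dDR a single non-degenerate cluster point traps the sequence, in the manner of \cite[Theorem 2]{BN}.

\begin{theorem}[Local convergence of dDR]\label{thm:ddr}
Let $0<\gamma<1$, let $\zs$ be a cluster point of a run of \eqref{eq:ddr}, and put $\xs=(1-t)\zs+tP_S(\zs)$. (A cluster point exists if $C$ is compact.) Then $\zs$ is a fixed point and $\xs$ is stationary. If \eqref{eq:nd} holds, then $u_k=\xs$ for all large $k$, and $\norm{z_k-\zs}=O(t^k)$ with $t=\frac{\gamma}{1+\gamma}$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:steps}, $u_{k+1}-x_{k+1}\to0$. Passing to the limit along a subsequence gives $\xs\in P_C(2\xs-\zs)$. So $\zs$ is fixed, and $\gamma(P_S(\xs)-\xs)=\xs-\zs\in N^p_C(\xs)$.

Now assume \eqref{eq:nd}, take $\varepsilon$ from Lemma~\ref{lem:ident}, and put $e_k=z_k-\zs$. Choose $K$ such that $\norm{e_K}<\varepsilon/2$ and $\norm{u_{k+1}-x_{k+1}}<\varepsilon/2$ for all $k\ge K$. The vectors
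\[
x_{k+1}-\xs=(\Id-tQ)e_k\qquad\text{and}\qquad(2x_{k+1}-z_k)-(2\xs-\zs)=(\Id-2tQ)e_k
\]
have norm at most $\norm{e_k}$. Hence, if $k\ge K$ and $\norm{e_k}<\varepsilon/2$, Lemma~\ref{lem:ident} gives $u_{k+1}=\xs$, and then $e_{k+1}=tQe_k$. By induction this holds for every $k\ge K$.
\end{proof}

\begin{remark}
This gives conclusions (i) and (ii) of \cite[Theorem 4.5]{TL}. That statement also asserts convergence of the whole sequence for compact $C$ when non-degeneracy is not assumed. The lemma quoted there concerns only cluster points, and we neither prove nor use this further assertion. For the two puzzles, convergence is proved below.
\end{remark}

\subsection{Sudoku and $s$-queens puzzles}

\subsubsection{Sudoku puzzle}

Let $s$ be a perfect square. Following \cite{Schaad,TL}, a filled $s\times s$ grid is encoded as a binary array in $\R^{s\times s\times s}$, whose entry $(p,q,r)$ is $1$ when cell $(p,q)$ holds the digit $r$. There are five constraints.
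\begin{itemize}
\item $C_1,\dots,C_4$ consist of the binary arrays with, respectively, each digit once per row, each digit once per column, one digit per cell, and each digit once per sub-grid.
\item $C_5$ consists of the real arrays that take the prescribed values at the entries fixed by the clues.
\end{itemize}
The proofs in this section use only that $C_1,\dots,C_4$ are finite and that $C_5$ is an affine subspace.

\begin{theorem}[Exact rate of DR]\label{thm:sudoku}
Let \eqref{eq:drm} be applied to a Sudoku puzzle of any size, and suppose that $\bm z_k\to\bm z^\star$. Then $\bm z^\star$ is a fixed point, and $x_k$ and all $u_{i,k}$ tend to the solution $\xs=\frac15\sum_i\zs_i$. Moreover, there is $K\ge1$ such that for all $k\ge K$,
\begin{enumerate}[label={\rm(\roman*)}]
\item $u_{i,k}=\xs$ for $i=1,\dots,4$;
\item $\norm{\bm z_{k+1}-\bm z^\star}=\frac{\sqrt5}{5}\,\norm{\bm z_k-\bm z^\star}$.
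\end{enumerate}
\end{theorem}

\begin{proof}
The limits are given by \eqref{eq:limit}. A convergent sequence in a finite set is eventually constant, so (i) holds for some $K\ge1$. Let $k\ge K$, and translate so that $\xs=0$. Then $C_5$ is a linear subspace, and $P_{C_5}(\zs_5)=0$ by \eqref{eq:limit}.

The first four blocks all move by the same increments $-x_{k+1}$. Summing the increments from $k$ onward shows that these blocks have a common error $a_k=z_{i,k}-\zs_i$. With $b_k=z_{5,k}-\zs_5$ we therefore have
\[
x_{k+1}=\tfrac15(4a_k+b_k)\qquad\text{and}\qquad a_{k+1}=a_k-x_{k+1}.
\]
By \eqref{eq:shadow}, $x_{k+1}=\frac15u_{5,k}\in C_5$. So the increments $u_{5,k+1}-x_{k+1}$ of the fifth block lie in $C_5$, and summing them gives $b_k\in C_5$. Hence
\[
u_{5,k+1}=P_{C_5}(2x_{k+1}-b_k-\zs_5)=2x_{k+1}-b_k,\qquad\text{and so}\qquad b_{k+1}=x_{k+1}.
\]
We have shown that
\begin{equation}\label{eq:ab}
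a_{k+1}=\tfrac15(a_k-b_k),\qquad b_{k+1}=\tfrac15(4a_k+b_k).
\end{equation}
On squaring, the cross terms cancel:
\begin{equation}\label{eq:energy}
4\norm{a_{k+1}}^2+\norm{b_{k+1}}^2=\frac{4\norm{a_k-b_k}^2+\norm{4a_k+b_k}^2}{25}=\frac{4\norm{a_k}^2+\norm{b_k}^2}{5}.
\end{equation}
This is (ii), because $\norm{\bm z_k-\bm z^\star}^2=4\norm{a_k}^2+\norm{b_k}^2$.
\end{proof}

\begin{remark}
The number $5$ counts the constraints. For $m-1$ finite sets and one affine subspace, the same proof with $m-1$ and $m$ in place of $4$ and $5$ gives the factor $1/\sqrt m$. In the coordinates $(2a,b)$, the map \eqref{eq:ab} is the contracting rotation familiar from the subspace theory; see \cite{BBNPW} and \cite[Proposition 6]{CL}.
\end{remark}

The same split into four blocks and one gives \cite[Proposition 4.9]{TL}, again with no non-degeneracy condition.

\begin{proposition}[Rate of dDR]\label{prop:sudoku}
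Let $0<\gamma<1$, and let \eqref{eq:ddr} be applied to a Sudoku puzzle in the product space. From any starting point, $(\bm u_k,\bm x_k,\bm z_k)$ tends to a limit $(\bm x^\star,\bm x^\star,\bm z^\star)$ with $\bm z^\star$ fixed and $\bm x^\star$ stationary. Moreover, $u_{i,k}=\xs_i$ for $i\le4$ and all large $k$, and
\[
\norm{\bm z_k-\bm z^\star}=O(\eta^k),\qquad \eta=\frac{2\gamma+5+\sqrt{25-16\gamma^2}}{10(1+\gamma)}.
\]
\end{proposition}

\begin{proof}
Put $\bm d_k=\bm z_{k+1}-\bm z_k$. By \eqref{eq:ddr2} and Lemma~\ref{lem:steps}, $\bm u_{k+2}-\bm u_{k+1}=\bm d_{k+1}-tQ\bm d_k\to0$. So $u_{i,k}$ is eventually constant for $i\le4$. Let $V=C_5-C_5$, and let $\bar d_k$ be the mean of the five blocks of $\bm d_k$. For large $k$, taking differences in \eqref{eq:ddr2} gives
\[
d_{i,k+1}=t(d_{i,k}-\bar d_k)\quad(i\le4),\qquad
d_{5,k+1}=t(d_{5,k}-\bar d_k)+P_V\big(d_{5,k}-2t(d_{5,k}-\bar d_k)\big).
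\]
The components in $V^\perp$ and in $V$ evolve separately. Those in $V^\perp$ are mapped by $tQ$, so they are $O(t^k)$. Among those in $V$, let $a_k$ be the mean of the first four and $b_k$ the fifth. The deviations of the first four from $a_k$ are multiplied by $t$ at each step, and
\[
a_{k+1}=\tfrac t5(a_k-b_k),\qquad b_{k+1}=b_k+\tfrac{4t}5(a_k-b_k).
\]
The characteristic roots of this recursion are the zeros of $p(\lambda)=5\lambda^2-(5-3t)\lambda+t$. We have $p(0)=t>0$, $p(t)=4t(2t-1)<0$ and $p(1)=4t>0$. So one root lies in $]0,t[$ and the other, which is $\eta$, lies in $]t,1[$. Hence $\bm d_k=O(\eta^k)$, and summing gives both convergence and the rate. The limit is described by the first part of Theorem~\ref{thm:ddr}.
\end{proof}

\subsubsection{$s$-queens puzzle}

Here there are four sets of binary $s\times s$ matrices \cite{Schaad,TL}. They require one queen per row, one per column, and at most one on each diagonal in either direction. Their product is finite, so all of its points are isolated and \eqref{eq:nd} is automatic. By Theorem~\ref{thm:finite}, every convergent run of DR terminates finitely, in agreement with \cite{BD}. By Theorem~\ref{thm:ddr}, every run of dDR with $0<\gamma<1$ converges at the rate $\frac{\gamma}{1+\gamma}$, although the resulting stationary point need not solve the puzzle.

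\section{Examples}\label{sec:ex}

Numerical experiments can be found in \cite[Section 5]{TL}. The two examples here are exact.

\begin{example}[The rate $\frac{\sqrt5}{5}$ is attained]
Take any Sudoku puzzle with an empty cell and a solution $\bar x$. Choose $b$ with $\bar x+b\in C_5$ and $0<\norm{b}<\frac12$, and define $(a_k,b_k)$ by \eqref{eq:ab} from $(a_0,b_0)=(0,b)$. We claim that
\[
\bm z_k=(\bar x+a_k,\ \bar x+a_k,\ \bar x+a_k,\ \bar x+a_k,\ \bar x+b_k)
\]
is a run of \eqref{eq:drm}. By \eqref{eq:energy}, its distance from $(\bar x,\dots,\bar x)$ is $5^{-k/2}\norm{b}<\frac12$, and reflection in the diagonal preserves this distance. Distinct binary arrays are at least $1$ apart, so $u_{i,k+1}=\bar x$ for $i\le4$. Since $a_k$ and $b_k$ are multiples of $b$, the point $2x_{k+1}-z_{5,k}$ already lies in $C_5$. The step from $\bm z_k$ is therefore \eqref{eq:ab}, as claimed. So the rate cannot be improved for any such puzzle.
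\end{example}

\begin{example}[Limiting normals are not enough]\label{ex:counter}
In $\R^2$, let
\[
S=\R\times\{0\},\qquad e=(\cos\tfrac\pi3,\sin\tfrac\pi3),\qquad L=\R e,\qquad C=\{0\}\cup\{\pm2^je:j\in\mathbb Z\}.
\]
Every $\tau>0$ is within $\tau/3$ of a power of $2$. Hence every $u\in P_C(w)$ satisfies $\norm{u-P_L(w)}\le\norm{w}/3$. With $w=R_S(z_k)$, a step of \eqref{eq:dr} is
\[
z_{k+1}=\tfrac12(z_k+R_LR_Sz_k)+\big(u_{k+1}-P_L(w)\big).
\]
The first term has norm $\frac12\norm{z_k}$, because $R_LR_S$ is a rotation through $2\pi/3$. Thus
\[
\tfrac16\norm{z_k}\le\norm{z_{k+1}}\le\tfrac56\norm{z_k}.
\]
Every run converges to $\zs=\xs=0$, and no run with $z_0\ne0$ terminates. Yet $P_C(0)=\{0\}$, and $N_C(0)=\R^2$ because $0$ is a limit of isolated points of $C$. So $v=\xs-\zs$ satisfies both $P_C(\xs+v)=\{\xs\}$ and $v\in\interior N_C(\xs)$.
\end{example}

\section{Conclusions}

The local results of Tovey and Liang can be read directly from the iteration. If the whole projection onto $C$ becomes constant, identity \eqref{eq:shadow} stops the method at once. On Sudoku one affine block keeps moving, the error consists of just two vectors, and its squared norm is divided at each step by the number of constraints. As in \cite{TL}, the question of when the standard method converges in the first place is not addressed.

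\end{document}
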